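# The Online Price of the Garbled World: Tight Bounds for Replaying Evaluators and for Marked Random Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-protocol frameworks for privacy-preserving machine learning use preprocessing and an extra honest party to shrink their online phase. Entering the garbled world has resisted this: the evaluator still receives a κ-bit label for every input bit. Labels can be compressed under algebraic assumptions. We ask whether symmetric-key cryptography can do the same.

We prove that delivering w labels with κ-bit security and N random-oracle calls requires at least (w−4)(κ/log N − 6) − 4 online bits. The bound needs either one of two conditions:

- the evaluator only repeats queries made in preprocessing, apart from queries to a separate online domain; or
- the scheme stays secure when the oracle marks the points queried in preprocessing.

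It allows adaptive queries, nonlinear encodings, unlimited offline communication, and any number of rounds and honest helpers. A simple four-party protocol matches it up to a constant factor for polynomial preprocessing, and up to a factor 1+o(1) for a range of larger N.

For arbitrary evaluators in the plain model, we treat schemes whose online message is computed without oracle calls. Under perfect correctness and for w ≥ κ ≥ 4 log N, such an encoding needs w + Ω(√(wκ)) bits. Whether an unrestricted random-oracle scheme can have constant rate remains open.

## I. Introduction

Secure machine learning is often run by a few servers that know the model's architecture long before they see a query. They can therefore do most of their work in advance. The delay seen by a client is determined by what remains, the *online* phase.

Trident [1] shows how much a fourth server can save in this phase. Compared with ABY3 [2], it reduces the online cost of leaving the garbled world from κ bits per wire to 3. Entering that world still costs κ bits per wire, down from 2κ. These entering conversions, B2G and A2G, are the only ones in Trident whose amortized online cost is multiplied by the security parameter. The factor also remains in its successor Tetrad [3]. Can more preprocessing, larger batches or more honest parties remove it?

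*Our setting:* An offline phase fixes two labels for each of w wires. An input x then arrives. The evaluator must learn the label selected by each bit of x, and none of the others. We count only the bits that the evaluator receives online. All other parties may be merged into one honest dealer, so the lower bounds do not depend on how many there are.

*Algebraic vs symmetric-key tools:* Applebaum, Ishai, Kushilevitz and Waters [4] compress the labels to essentially the length of the input, under DDH, RSA or LWE. Dietz, Li and Lin [5] make such compression much faster. The frameworks above deliberately avoid these tools. We model the ones they do use by a random oracle, with adversaries limited in queries but not in computation.

*Earlier lower bounds:* The online bounds of [4], [6] use incompressibility against particular simulation requirements. They are stated in terms of output length. Hoover, Persiano and Yeo [7] prove random-oracle bounds for MPC with preprocessing that are linear in circuit size, with no factor of κ. Januzelli, Rosulek and Roy [8] bound the size of single garbled gates. They assume that evaluation is non-adaptive and knows which queries it shares with other inputs. To our knowledge, no earlier bound shows that the cost per label must grow with κ over large batches when evaluation is adaptive.

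The difficulty is that one short seed can unlock many labels through the oracle and the offline tables. So the entropy of the labels alone gives no bound.

### A. Our Contribution

Let N bound the oracle calls of the offline phase and of the evaluator. Section II defines the conditions below.

1) *A tight lower bound.* If the evaluator is *replaying*, or the scheme is secure with a *marked* oracle, the online cost is at least about κ/log N bits per label (Theorem 1). In particular, a scheme of either kind with constant online rate is broken with polynomially many queries.

2) *Bounds for arbitrary evaluators.* Suppose instead that the online message is *precomputed*, meaning that forming it needs no new oracle calls. The same bound then holds with κ−w in place of κ (Theorem 1). For larger batches, perfect correctness forces an additive overhead of Ω(√(wκ)) (Theorem 2). This excludes online length w + poly(κ) for that class.

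3) *A matching conversion.* A block-selection protocol in Trident's setting tolerates one malicious party and attains the first bound (Theorem 3). With polynomial preprocessing, the achievable saving under either condition of item 1 is thus a factor Θ(log κ).

| Ref. | Conditions | Online bits |
|---|---|---|
| Trident [1] | symmetric-key | wκ |
| [4], [5] | algebraic assumptions, large w | (1+o(1))w |
| **This**, protocol | random oracle, N = Θ(2ᵇw) | ≈ w + wκ/b |
| **This**, bound | replaying or marked-secure | ≳ wκ/log N |
| **This**, bound | precomputed, w < κ | ≳ w(κ−w)/log N |
| **This**, bound | precomputed, perfectly correct, w ≥ κ | w + Ω(√(wκ)) |

*Table I: Cost of delivering w labels when log N ≪ κ. The last row counts the input itself if it is sent in the clear.*

Our attack learns likely queries, following Impagliazzo and Rudich [9] and Barak and Mahmoody [10]. We keep that learner ignorant of the online message and pass it only the few queries it fails to predict. Each such query costs the dealer about κ bits to communicate. Yet it is one of only N offline queries, so it carries at most log N bits about x. If there are few of them, the learner finds the selected labels without knowing which were selected. It must then find others too.

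Isolating a few oracle points is reminiscent of presampling [11]. The final count is in the spirit of combinatorial bounds for broadcast encryption [12]. Theorem 2 also uses the familiar merging of consistent executions, as in [13].

## II. Preliminaries and Definitions

Logarithms are to base 2. The oracle H is a uniformly random function between finite sets. We write **H** and **I** for Shannon entropy and mutual information.

*a) Label delivery:* A scheme for w ≥ 4 wires has three parts.

- **Offline.** A randomized oracle algorithm runs. Its *record* β consists of the coins of all parties and all query–answer pairs. Let Q be the set of queried points, and let Ω = (β, H). The record determines the evaluator's offline view P and labels K(i,0) ≠ K(i,1) for each wire i.
- **Online.** A uniform x ∈ {0,1}ʷ is drawn independently of Ω. The evaluator receives M ∈ {0,1}ᵐ, an arbitrary function of (Ω, x). Its online view W is (x, M) if the input is public, and M if the input is hidden.
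- **Evaluation.** A deterministic oracle algorithm Ev(P, W) outputs w strings.

The labels K(i, xᵢ) are *active* and the others are *inactive*. We require that Ev output all active labels with probability at least 7/8. The scheme is *perfectly correct* if Ev always does so.

Interactive protocols are covered by putting the evaluator's coins in P and taking M to be everything it receives online.

We fix N ≥ κ such that the offline phase makes at most N−2w queries, and Ev makes at most N−w queries on every input and oracle. We may assume that Ev never repeats a query.

*b) Security:* An adversary receives (P, W), queries H and outputs guesses (i, K). Its *cost* is the number of queries plus the number of guesses. It wins if some guess is (i, K(i, 1−xᵢ)). A scheme is *κ-secure* if every adversary of cost at most 2^κ wins with probability below 1/2.

This is a weak requirement. The evaluator behaves honestly during the protocol, and the input is random. The labels may be any secrets fixed offline, so the definition also applies to a protocol or private garbled circuit that selects among such secrets.

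*c) The three conditions:*

- A scheme is **marked κ-secure** if it remains κ-secure when each query q of the adversary also returns the bit [q ∈ Q].
- The evaluator is **replaying** if the oracle domain has a fixed part D_on that the offline phase never queries, and every query of Ev in an honest execution lies in Q ∪ D_on.
- A scheme is **precomputed** if M is a function of (β, x).

Marks add nothing when the adversary can already recognize every offline point that it is able to find. The usual identical-until-bad proofs establish exactly this. Standard garbled evaluation is replaying, since it hashes labels that the garbler hashed earlier. Online consistency hashes, such as Trident's, can be placed in D_on.

## III. Our Lower Bound

**Theorem 1 (Online Communication).** *Suppose that a label delivery scheme is*

*(a) marked κ-secure, or*

*(b) κ-secure with a replaying evaluator.*

*Then*

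$$m\ \ge\ (w-4)\Big(\frac{\kappa}{\log N}-6\Big)-4 .$$

*(c) For a κ-secure precomputed scheme with any evaluator, the same inequality holds with κ−w in place of κ.*

We describe one experiment that serves all three cases. Its probability estimates are proved in Appendix A.

### A. Oracle Semantics

Add to the oracle domain a *label point* (i, K) for every possible guess, with constant answer 0. Let the offline phase end by querying the 2w true label points. Let Ev end by querying the w points that it outputs. Now |Q| ≤ N, and Ev makes at most N queries. An adversary simulates a query to a label point by recording it as a guess.

The experiment uses two oracles, O and G, both equal to 0 on label points. Elsewhere they are defined as follows.

| Case | O | G |
|---|---|---|
| (a) | H on Q, and ⊥ off Q | H off Q, fresh random values on Q |
| (b) | H off D_on, and ⊥ on D_on | H on D_on, fresh random values elsewhere |
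| (c) | a uniform oracle consistent with β | an independent uniform oracle |

In every case O agrees with β on Q. Also, **(β, O), G and x are mutually independent**. In case (a), this holds because H is uniform off Q given β. The message M may depend on all three.

### B. Building Blocks

A *history* is a triple Π = (P, A, S), where A is a partial table of O and S is a set of points called *hints*. Let E(Π) be the event that the offline view is P, that O extends A, and that S ⊆ Q.

Fix θ ≤ 1/N. A point q outside dom A is *heavy* if

$$\Pr[q\in Q\mid E(\Pi)]\ge\theta .$$

This probability is over (β, O) only. It makes no reference to x or M. If E(Π) has probability zero, no point is heavy.

The procedure **Close** repeatedly queries O at the first heavy point and adds the answer to A. It stops when no heavy point remains.

### C. Stages of the Attack

> **Experiment Learn**
>
> **Offline:** Set Π = (P, ∅, ∅) and run Close.
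>
> **Online:** Run Ev(P, W). Handle each query q as follows.
>
> 1. If q ∈ Q and q ∉ dom A, then q is a hint. Add it to S, add (q, O(q)) to A, and run Close.
> 2. Answer with A(q) if this is defined and is not ⊥. Otherwise answer with G(q).
>
> **Output:** All label points in dom A.

**Lemma 1 (Realization).** *In Learn, the run of Ev has the distribution of an honest run. Whenever its output is correct, an adversary can carry out Learn in cases (a) and (b). In case (c), it can do so if given the positions of the hints in Ev's query sequence.*

*Proof.* In case (a), a query in Q is answered by O and any other query by G. Both answers equal that of H. The marks give the adversary O and the test in step 1. The final w label queries need no marks, since they lie in Q when the output is correct.

In case (b), no point of D_on is ever heavy. Queries in Q are answered by O and queries in D_on by G, again in agreement with H. On a correct run, a query of Ev is in Q exactly when it is outside D_on.

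In case (c), the adversary answers Ev using H. It also answers Close using H, with one exception. If Ev has already queried the point while it was outside dom A, and it was not a hint, Close receives a fresh random value.

Since M depends only on (β, x), the values of H off Q can be sampled lazily. A point off Q that Close asks first then has one uniform answer, shared with Ev. A point off Q that Ev asks first has independent uniform answers for the two. This is the distribution of Learn. ∎

**Lemma 2 (Few Hints, Few Queries).** *Let r, k ≥ 0 be integers.*

*(i) Learn uses more than r hints with probability at most 2ᵐ(Nθ)ʳ⁺¹.*

*(ii) With probability at least 1 − (r+1)2ᵐ⁻ᵏ, none of the first r+1 calls to Close makes more than k⌈2N/θ⌉ queries.*

**Lemma 3 (Counting).** *The probability that Ev is correct, at most r hints are used, and Learn outputs no inactive label is at most 2Nʳ/2ʷ.*

*Proof.* Fix (β, O). The final history is determined by the sequence of hints, and each hint belongs to Q. At most 1 + N + … + Nʳ ≤ 2Nʳ histories can therefore arise from r or fewer hints.

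If Ev is correct, its last w queries are the active label points. These lie in Q, so step 1 ensures that they end up in dom A. If dom A contains no inactive label point, it then determines x. The event thus confines x to a set of at most 2Nʳ strings that depends only on (β, O). But x is uniform and independent of (β, O). ∎

*Proof of Theorem 1.* Assume m ≤ wκ, since otherwise there is nothing to prove. Set

$$r=\Big\lfloor\frac{w-4}{\log N}\Big\rfloor,\qquad \theta=\frac1N\,2^{-(m+4)/(r+1)},\qquad k=m+r+4 .$$

Four things can go wrong:

- Ev is incorrect, with probability at most 1/8.
- There are more than r hints, with probability at most 1/16 by Lemma 2(i).
- One of the first r+1 calls to Close is too long, with probability at most 1/16 by Lemma 2(ii).
- The event of Lemma 3 occurs, with probability at most 1/8.

So with probability at least 5/8, Learn outputs an inactive label at cost at most N + r + (r+1)k⌈2N/θ⌉.

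We have r+1 ≤ w ≤ N/2. Also m ≤ N²/2, so k ≤ N². The cost is therefore at most

$$T=N^5/\theta=N^6\,2^{(m+4)/(r+1)} .$$

The adversary halts if it would exceed this budget.

In cases (a) and (b), Lemma 1 and security give T > 2^κ. Hence m+4 > (r+1)(κ − 6 log N). If κ ≤ 6 log N, the theorem is trivial. Otherwise it follows from r+1 > (w−4)/log N.

In case (c), the adversary tries every set of at most r hint positions, with budget T for each. There are at most 2Nʳ ≤ 2ʷ such sets. Thus 2ʷT > 2^κ, and the same calculation applies with κ−w. ∎

**Corollary (No Constant Rate).** *Let w ≥ 8 and m ≤ ρw. A replaying κ-secure scheme, or a marked κ-secure scheme, has κ ≤ (2ρ+7) log N.*

*Proof.* Theorem 1 gives κ/log N ≤ 6 + (ρw+4)/(w−4) ≤ 2ρ+7. ∎

For constant ρ and polynomial N, such a scheme therefore fails even against adversaries with polynomially many queries.

## IV. Large Batches with Arbitrary Evaluators

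Theorem 1(c) guesses the hints, which is too costly once w exceeds κ. Under perfect correctness, we can replace hints by sampled offline records. These reveal more about x, so the resulting bound is weaker. In exchange, it needs no marks and no condition on the evaluator.

Write the length of W as w+e. For a public input, e = m. For a hidden input, e is the amount by which the encoding is longer than the input.

**Theorem 2 (Additive Overhead).** *Let κ ≥ max{64, 4 log N}. Every perfectly correct, precomputed, κ-secure scheme satisfies*

$$w<768\,\big(64e^2/\kappa+e+1\big).$$

*In particular, e = Ω(√(wκ)) when w ≥ κ and κ → ∞.*

So in this class, with polynomial N, no fixed polynomial in κ bounds the overhead for all polynomial batch sizes.

The attack is shown below and analysed in Appendix B. In this section a history Π consists of P, a partial table A of H, and a list of sampled records. Conditional probabilities refer to the attack experiment itself.

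> **Experiment Sample**
>
> Start with Π = P. Repeat for R rounds:
>
> 1. While some q ∉ dom A has Pr[q ∈ Q | Π] ≥ θ, query H at the first such q and add the answer to A.
> 2. Using fresh coins, draw β′ from the law of β given (Π, W). Append β′ to Π.

## V. A Matching Conversion

In Trident, P₁, P₂ and P₃ are garblers with shared coins, and P₀ is the evaluator. The online communication of both B2G and A2G consists of delivering the labels of a string x known to P₂ and P₃. The following protocol replaces that step.

It uses the standard idea of selecting among 2ᵇ rows at once, which also gives a logarithmic saving in OT extension [14]. We include it to show tightness.

Let λ = κ+3 be the length of labels, seeds and oracle answers. The labels are uniform subject to a common free-XOR offset with λ−1 random bits. Split the wires into blocks of b ≤ w, padding the last block if necessary. Digests have 2λ bits and use their own oracle domains, with the online digest in D_on.

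> **Protocol Π_Block**
>
> **Offline:**
> - For each block j, the garblers sample a mask ρⱼ ∈ {0,1}ᵇ. They also sample a seed s(j,z) for every z ∈ {0,1}ᵇ.
> - For each j, each z and each wire i in block j, they compute
>   c(j,z,i) = H(j, z, i, s(j,z)) ⊕ K(i, (z ⊕ ρⱼ)ᵢ).
> - P₂ sends the table to P₀, and P₃ sends its digest. P₀ aborts on a mismatch.
>
> **Online:**
> - Let zⱼ be block j of x, XORed with ρⱼ.
> - P₂ sends all pairs (zⱼ, s(j,zⱼ)), and P₃ sends one digest of them.
> - P₀ aborts on a mismatch. Otherwise it decrypts row zⱼ of each block.

**Theorem 3 (Tightness).** *Π_Block is perfectly correct, replaying and marked κ-secure. It tolerates one malicious party, with abort. It makes O(2ᵇw) oracle calls and sends at most ⌈w/b⌉(b+λ) + 2λ bits online.*

*Consequently, under either condition (a) or condition (b) of Theorem 1, the optimal online communication is*

- *Θ(wκ/log κ), for polynomial preprocessing and log κ ≤ w ≤ poly(κ);*
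- *(1+o(1)) wκ/log N, when N ≥ κ, log w = o(log N) and log N = o(min{κ, w}).*

The proof is in Appendix C.

## VI. Conclusion

For replaying evaluators and for marked-secure schemes, we have determined the online cost of entering the garbled world from a random oracle. Preprocessing saves a factor logarithmic in its number of oracle calls. Larger batches, more rounds and more honest parties save nothing further asymptotically.

We have not proved the tight bound for every scheme in the plain model. Our attack must tell which of the evaluator's queries were made offline, and on a large batch it cannot afford to guess. A constant-rate scheme, if one exists, must make queries that are not replays, and it must become insecure once offline queries are marked. Ruling out or constructing such a scheme is the main open problem.

## References

[1] H. Chaudhari, R. Rachuri, A. Suresh. Trident: Efficient 4PC framework for privacy preserving machine learning. NDSS 2020. arXiv:1912.02631.

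[2] P. Mohassel, P. Rindal. ABY3: A mixed protocol framework for machine learning. CCS 2018.

[3] N. Koti, A. Patra, R. Rachuri, A. Suresh. Tetrad: Actively secure 4PC for secure training and inference. NDSS 2022. arXiv:2106.02850.

[4] B. Applebaum, Y. Ishai, E. Kushilevitz, B. Waters. Encoding functions with constant online rate, or how to compress garbled circuits keys. CRYPTO 2013.

[5] M. Dietz, H. Li, H. Lin. How to compress garbled circuit input labels, efficiently. ePrint 2024/2048.

[6] P. Hubáček, D. Wichs. On the communication complexity of secure function evaluation with long output. ITCS 2015.

[7] A. Hoover, G. Persiano, K. Yeo. On the (quantum) communication complexity of secure MPC from a random oracle. arXiv:2611.04052, 2026.

[8] J. Januzelli, M. Rosulek, L. Roy. Lower bounds for garbled circuits from Shannon-type information inequalities. ePrint 2025/876.

[9] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

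[10] B. Barak, M. Mahmoody-Ghidary. Merkle puzzles are optimal. CRYPTO 2009.

[11] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.

[12] M. Luby, J. Staddon. Combinatorial bounds for broadcast encryption. EUROCRYPT 1998.

[13] Z. Brakerski, J. Katz, G. Segev, A. Yerukhimovich. Limits on the power of zero-knowledge proofs in cryptographic constructions. TCC 2011.

[14] V. Kolesnikov, R. Kumaresan. Improved OT extension for transferring short secrets. CRYPTO 2013.

## Appendix A. Analysis of Learn

*Proof of Lemma 2.* Fix x and G. By independence, this does not change the law of (β, O). We bound each event for a run in which M is replaced by a fixed string μ, and then sum over the 2ᵐ choices of μ.

Fix also a set τ of s positions in Ev's query sequence. Define a decision tree on (β, O). It reads P, runs Close, and then runs Ev through the last position of τ, as follows.

- At a position outside τ, it performs only step 2 of Learn. It makes no membership test.
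- At a position in τ, with query q, it rejects if q ∈ dom A. Otherwise it asks whether q ∈ Q and rejects if not. If q ∈ Q, it performs steps 1 and 2.

The tree also rejects if Ev halts before reaching the last position of τ.

Suppose that the first s hints of Learn occur exactly at the positions τ. Then step 1 does nothing at the earlier positions outside τ. So the tree follows Learn and does not reject.

The tree is deterministic. It learns about (β, O) only by reading P, reading values of O, and passing membership tests. Hence the event of reaching a given non-rejecting node with history Π is exactly E(Π).

Every membership test is made after Close has finished, at a point outside dom A. It therefore passes with conditional probability below θ. All s tests pass with probability at most θˢ.

There are at most Nˢ choices of τ. Taking s = r+1 and summing over τ and μ proves (i).

For (ii), consider Close started at any history Π, with (β, O) conditioned on E(Π). Each of its queries lies in Q with conditional probability at least θ. The queries are distinct and |Q| ≤ N, so their expected number is at most N/θ.

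By Markov's inequality, Close makes more than ⌈2N/θ⌉ queries with probability at most 1/2. The same bound applies again from the history reached after that many queries. So it makes more than k⌈2N/θ⌉ queries with probability at most 2⁻ᵏ.

Apply this to the call that follows the s-th test, or to the initial call when s = 0. Summing over μ, τ and s gives a failure probability of at most

$$2^m\sum_{s=0}^{r}(N\theta)^s\,2^{-k}\le (r+1)\,2^{m-k}.\qquad\blacksquare$$

## Appendix B. Analysis of Sample

*Proof of Theorem 2.* Let Y be the tuple of active labels. The labels of each wire are distinct and Ev is always correct. So for a fixed β, the map from x to W is injective. Thus e ≥ 0, and both x and Y are functions of (β, W).

Set θ = 2^(−κ/2) and R = max{1, ⌈64e/κ⌉}.

*Step 1: Two information measures.* Define

$$\Phi=\mathbf I(\Omega;W\mid\Pi),\qquad L=\mathbf I(x;\Pi\mid\Omega).$$

Initially L = 0 and Φ ≤ (w+e) − **H**(W | Ω) = e.

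An oracle answer in step 1 of Sample is a function of (Ω, Π). Appending it leaves L unchanged and does not increase Φ.

In step 2, β′ is independent of Ω given (Π, W). By the chain rule, Φ decreases by

$$\mathbf I(\Omega;\beta'\mid\Pi)\ \ge\ \mathbf I(\beta;\beta'\mid\Pi).$$

Since x is a function of (Ω, W), the measure L increases by at most

$$\mathbf I(\Omega,W;\beta'\mid\Pi)=\mathbf I(W;\beta'\mid\Pi)=\mathbf I(W;\beta\mid\Pi)\le\Phi\le e .$$

Because Φ is never negative, some round has

$$\mathbf I(\beta;\beta'\mid\Pi)\le e/R\le\kappa/64,\qquad L\le(R-1)e,$$

where Π is the history just before β′ is drawn. Fix such a round. It depends only on the scheme, and the adversary stops there.

*Step 2: The history and W predict Y.* Let Q′ be the query set of β′. Let F be the event that Q ∩ Q′ contains a point outside dom A.

If β and β′ were independent given Π, then F would have probability at most Nθ ≤ 2^(−κ/4). Data processing for relative entropy, applied to the indicator of F, gives

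$$\Pr[F]\le\frac{\mathbf I(\beta;\beta'\mid\Pi)+1}{\kappa/4}\le\frac18 .$$

Both records agree with A. Outside F they therefore agree on all common queries, and one oracle extends them both.

Both records give the view P. As the scheme is precomputed, each produces W on its own input under this common oracle. Perfect correctness then forces Y(β, W) = Y(β′, W).

Given (Π, W), the records β and β′ are independent and identically distributed. So Y has average conditional collision probability at least 7/8. Let f(Π, W) be its most likely value. The event Z = {Y = f(Π, W)} has probability at least 7/8.

*Step 3: Extracting both labels.* In this step, condition all distributions on Z. Define

$$d_i=1-\mathbf H(x_i\mid\Omega,\Pi,x_{<i}),\qquad h_i=\mathbf I(Y_i;\Omega\mid\Pi,Y_{<i}).$$

Revealing whether Z holds costs at most one bit of entropy. The entropy deficit of x is nonnegative on either outcome. Hence

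$$\sum_i d_i\le\tfrac87\big((R-1)e+1\big).$$

Given Ω, the values xᵢ and Yᵢ determine each other. It follows that

$$\mathbf H(Y_i\mid\Pi,Y_{<i})=h_i+1-d_i .$$

These terms sum to **H**(Y | Π). That is at most w+e, because Y = f(Π, W). Thus Σhᵢ ≤ e + Σdᵢ, and

$$\sum_i(h_i+d_i)\le3(Re+1).$$

Suppose the theorem's inequality fails. Then w ≥ 768(Re+1), so some wire i has hᵢ + dᵢ ≤ 1/256.

Let ν be the law of Yᵢ given Π and Y₁, …, Yᵢ₋₁. Let U be uniform on {K(i,0), K(i,1)}. Compare each with the law of Yᵢ when Ω is given as well. Pinsker's inequality yields

$$\mathbb E\,\mathrm{TV}(\nu,U)\le\sqrt{h_i/2}+\sqrt{d_i/2}\le\sqrt{h_i+d_i}\le\tfrac1{16}.$$

With probability at least 3/4, this distance is at most 1/4. Both labels of wire i then have ν-probability at least 1/4.

The adversary obtains Y by running Ev, and can compute ν without further queries. It guesses the at most four strings of ν-probability at least 1/4.

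*Step 4: Cost.* Return to the unconditioned experiment. Each query of Sample lies in Q with conditional probability at least θ. So the expected total number of queries is at most N/θ. Stopping after 16N/θ queries loses probability at most 1/16.

The adversary's cost is at most 16N/θ + N + 4 ≤ 2^κ. It wins with probability at least (7/8)(3/4) − 1/16 > 1/2. This contradicts κ-security. ∎

## Appendix C. Analysis of the Conversion

*Proof of Theorem 3.* Row zⱼ encrypts the labels of zⱼ ⊕ ρⱼ, which is block j of x. This gives perfect correctness. The costs can be read from the protocol. The decryption queries of P₀ were all made offline, and its online digest queries lie in D_on. So the evaluator is replaying.

*Corrupt garbler.* The garblers receive no messages. One of P₂ and P₃ is honest. Unless a digest collision is found, P₀ therefore either accepts the correct values or aborts.

*Corrupt P₀.* This party sends no messages. Given the active labels, a simulator chooses the zⱼ and the opened seeds uniformly. It encrypts the opened rows honestly, fills the other rows with random strings, and computes the digests. It marks the points used for the opened rows and for the offline digest.

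The simulation is exact until the adversary queries a point belonging to an unopened row. In the simulation, the unopened seeds are independent of the view. Each query names at most one row, so it finds that row's seed with probability at most 2^(−λ). Each guess of an inactive label succeeds with probability at most 2^(−(λ−1)). An adversary of cost 2^κ thus wins with probability at most 1/4, even with marks.

*Tightness.* Taking b = ⌊log κ⌋ gives polynomial preprocessing and O(wκ/log κ) online bits. In the second parameter range, take b = log(N/w) − O(1), which is (1−o(1)) log N. This gives (1+o(1)) wκ/log N online bits. Theorem 1 supplies the matching lower bound in both ranges. ∎
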